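\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\PoA}{\textnormal{\textsc{PoA}}}
\newcommand{\PoS}{\textnormal{\textsc{PoS}}}
\newcommand{\LPoA}{\textnormal{\textsc{logit PoA}}}
\newcommand{\IPoA}{\textnormal{\textsc{independent-logit PoA}}}
\newcommand{\IPoS}{\textnormal{\textsc{independent-logit PoS}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}
\newcommand{\cC}{\mathcal C}

\title{The exact price of stability of unsynchronized noisy best-response dynamics in congestion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When players move one at a time, logit dynamics select potential minimizers, which can be far better than the worst Nash equilibrium. We show that, in the worst case, all of this advantage is lost once two players may move together. For unweighted congestion games over \emph{any} set of cost functions, not all constant, the price of stability of the long-run states under independent revisions equals the classical price of anarchy. This includes games with local tolls. For positive, strictly increasing costs closed under scaling, it holds already in singleton games. Restricting the network can help: for fair cost sharing on a ring with a common terminal, the prices of anarchy and of stability of the long-run states are both exactly $2$. These results answer questions of Penna~\cite{Pen15}.
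\end{abstract}

\section{Introduction}

The \textsc{price of anarchy} (\PoA)~\cite{KP09} and the \textsc{price of stability} (\PoS)~\cite{ADK08} measure the worst and the best Nash equilibrium against the optimum. They can be very far apart, and then one needs to know which equilibrium the players will find. A standard reason for optimism is that players make occasional mistakes, and mistakes shake the system out of bad equilibria. The usual model is the following.
\begin{quote}
\emph{Logit dynamics~\cite{Blu93}.} The players take turns in random order. The player in turn picks a strategy at random, with an exponential bias towards cheap ones.
\end{quote}
As the noise vanishes, these dynamics concentrate on the minimizers of the potential. In congestion games with polynomial latencies of degree $d$, such states are within a factor $d+1$ of the optimum, while the \PoA\ is $d^{\Theta(d)}$~\cite{AAE05,CK05,ADG11}. With marginal-cost tolls the potential is the social cost, and the dynamics select the optimum itself (compare~\cite{San07}).

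Taking turns is a form of \emph{synchronization}, which a distributed system may lack. Without it we obtain a second model.
\begin{quote}
\emph{Logit-response dynamics with independent learning~\cite{AN10}.} The choice rule is the same, but any set of players may happen to revise in the same step.
\end{quote}
Penna~\cite{Pen15} introduced the \IPoA\ and \PoS, which measure the worst and the best long-run state of these dynamics. For makespan on identical machines he showed that even the best long-run state can be as bad as the worst Nash equilibrium. He asked what happens in the other games where potential minimizers had been studied~\cite{AS09,KM13,MM15}. These include atomic congestion games, and he singled out network design on rings. Behind this lies a more basic question: which of the efficiency guarantees credited to noise survive without synchronization?

\subsection{Our Contribution}

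For classes of congestion games defined by their cost functions, no guarantee better than the \PoA\ survives.

\begin{enumerate}
\item \emph{All cost functions} (Theorem~\ref{th:general}). For the unweighted congestion games over any set of cost functions, not all constant,
\[
\IPoS=\PoA .
\]
The functions need not be monotone, and the social cost of a resource may differ from what its users pay.
\item \emph{Singleton games} (Theorem~\ref{th:singleton}). If the cost functions are positive, strictly increasing and closed under scaling, the same value is approached by games in which each player picks one resource.
\item \emph{Rings} (Theorem~\ref{th:ring}). For fair cost sharing on a ring with a common terminal, the \IPoA\ and \PoS\ both equal $2$, although the \PoA\ with $n$ players is $n$.
\end{enumerate}
Except for this last \PoA, all values are suprema over games with any number of players. Table~\ref{tbl} lists some consequences. For polynomial latencies, dropping synchronization raises the guarantee from at most $d+1$ to $d^{\Theta(d)}$. Marginal-cost tolls go from being optimal to being worse than no tolls.

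\begin{table}[ht]
\centering
\begin{tabular}{|l|c|ccc|}\hline
 & With synchronization & \multicolumn{3}{c|}{Without synchronization}\\
 & \LPoA & \multicolumn{3}{c|}{\IPoS}\\ \hline\hline
Latencies of degree $\le d$ & & $d=1$ & $d=2$ & $d=3$\\ \hline
no tolls & $\le d+1$ & $5/2$ & $9.58$ & $41.54$\\
marginal-cost tolls & $1$ & $3$ & $13$ & $57.36$\\
best nonnegative local tolls & $1$ & $2.012$ & $5.101$ & $15.551$\\ \hline\hline
Cost sharing on rings & $\le 2$ \cite{MM15} & \multicolumn{3}{c|}{$2$}\\ \hline
\end{tabular}
\caption{The right-hand part is new. Its first three rows combine Theorem~\ref{th:general} with the (rounded) \PoA\ values in \cite[Table~1]{PCFM21}. Polynomials have nonnegative coefficients.}
\label{tbl}
\end{table}

For the first two results we build games with a bad strict equilibrium that can be reached from every state by best responses of one or two players at a time. So the lower bounds also hold for other noise models, such as probit choice (Lemma~\ref{le:trap}). The games contain ties, but under logit choice the conclusion survives all sufficiently small perturbations of the costs.

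The main idea is that two players who respond simultaneously can \emph{raise} the potential without making a mistake. We use this to drive a small group of helper players, whose presence pushes another player into her bad strategy. The helpers are then reset and used again elsewhere. In this way a group of negligible social cost steers the whole game.

\subsection{Further Related Work}

Asadpour and Saberi~\cite{AS09} proposed to evaluate congestion games by their potential minimizers. Kawase and Makino~\cite{KM13} did so for broadcast games, and Mamageishvili and Mihal\'ak~\cite{MM15} for rings. Chung et al.~\cite{CLPR08} studied the cost of stochastically stable states of imitation dynamics. Al\'os-Ferrer and Netzer showed that independent learning need not select potential minimizers~\cite{AN10}, and that it does in symmetric supermodular games with two actions~\cite{AN15}. Marden and Shamma~\cite{MS12} recover potential minimizers when the revision probability vanishes fast enough with the noise. Conditions for convergence to Nash equilibria appear in~\cite{CDGT14}.

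Roughgarden~\cite{Rou15} showed that the \PoA\ of a class of congestion games with nondecreasing costs does not grow when equilibria are relaxed to no-regret play. We show that it does not shrink when they are refined by unsynchronized noise. Hill, Collins and Brown~\cite{HCB26} show that equilibria attaining the \PoA\ are fragile, in that the players are indifferent to deviating. Our nearly worst equilibria also have small margins, yet they attract all other states. Optimal local tolls are computed in~\cite{PCFM21}, and the trade-off they force between the classical \PoA\ and \PoS\ is studied in~\cite{CPM21}.

We borrow several ideas. Making bad equilibria strict while leaving ties at the good ones is the method of~\cite{Pen15}. Layered singleton games with a bad equilibrium appear in~\cite{CFK11,GS07,BV17}, and the reduction to two kinds of resources follows~\cite{Rou15}. What we add is a mechanism that leads to the bad equilibrium from every state. For rings we adapt to simultaneous moves a comparison argument of Okada and Tercieux~\cite{OT12}.

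\subsection{Preliminary Definitions}

Games are finite, and $C_i(s)$ is the cost of player $i$ in state $s$. In each step a set $J$ of players is drawn from a fixed distribution $q$, the \emph{revision process}. Each $i\in J$ independently picks $s_i'$ with probability proportional to $e^{-\beta C_i(s_i',s_{-i})}$. We always assume $q(\{i\})>0$ for all $i$. \emph{Independent learning} means that $q(J)>0$ for all $J$. A state is \emph{stochastically stable} if its stationary probability $\mu^\beta(s)$ has a positive limit as $\beta\to\infty$.

The \emph{waste} of a transition $(s,s')$ is the minimum of
\[
\sum_{i\in J}\Big(C_i(s_i',s_{-i})-\min_{s_i''}C_i(s_i'',s_{-i})\Big)
\]
over the sets $J$ that contain all players who change strategy and have $q(J)>0$. Thus a zero-waste transition is a simultaneous best response. The \emph{stochastic potential} $W(s)$ is the least total waste of a spanning tree of transitions directed towards $s$.

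\begin{theorem}[\cite{AN10}]\label{th:AN}
The stochastically stable states are exactly the minimizers of $W$.
\end{theorem}

We call a state $x$ a \emph{trap} if it is a strict Nash equilibrium and can be reached from every state by steps in which one player, or two players simultaneously, play a best response. Players who do not take part in a step stay where they are, whether or not they would like to move.

A \emph{noisy best-response rule} is any family of positive choice probabilities that converge, as $\beta\to\infty$, to a distribution whose support is the set of best responses. Logit choice, probit choice, and uniform mistakes with random tie-breaking are examples. The next lemma is proved in Appendix~\ref{app:trap}.

\begin{lemma}\label{le:trap}
Let $x$ be a trap, and let $q(J)>0$ whenever $|J|\in\{1,2\}$. Then $x$ is the only stochastically stable state under every noisy best-response rule. Under logit choice this remains true after any sufficiently small perturbation of the players' costs.
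\end{lemma}

\subsubsection{Congestion Games and Their Prices}

A \emph{resource type} is a pair $(f,\gamma)$. When the resource has $k\ge1$ users, each pays $f(k)\in\mathbb R$, and the resource contributes $\gamma(k)>0$ to the social cost. We set $\gamma(0)=0$. In the standard model with latency $\ell$ we have $f=\ell$ and $\gamma(k)=k\ell(k)$. A toll changes $f$ but not $\gamma$.

Let $\cC$ be a set of types. In a \emph{game over $\cC$}, each resource $e$ has a type $(f_e,\gamma_e)\in\cC$, and strategies are nonempty sets of resources. With $n_e(s)$ the number of users (the \emph{load}) of $e$,
\[
C_i(s)=\sum_{e\in s_i}f_e(n_e(s)),\qquad \cost(s)=\sum_e\gamma_e(n_e(s)).
\]
A unilateral move changes the mover's cost and the \emph{potential} $\sum_e\sum_{k=1}^{n_e(s)}f_e(k)$ by the same amount~\cite{Ros73}. A player with only one strategy is called \emph{fixed}.

Let $\OPT=\min_s\cost(s)$. The \PoA\ of a game is the largest value of $\cost(s)/\OPT$ over pure Nash equilibria. The \IPoA\ and \PoS\ are the largest and the smallest value over the states that are stochastically stable under independent learning. The \LPoA\ is the largest value over potential minimizers. For a class of games we take suprema, and we write $\PoA(\cC)$, and so on, for the class of all games over $\cC$.

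In a congestion game, best responses lead from every state to a Nash equilibrium. Hence some Nash equilibrium is stochastically stable \cite[Theorem~1.2]{Pen15}, and
\begin{equation}\label{eq:upper}
\IPoS\le\PoA .
\end{equation}

\section{General Congestion Games}

\begin{theorem}\label{th:general}
Let $\cC$ be any set of resource types in which some cost function $f$ is not constant. For every $\rho<\PoA(\cC)$ there is a game over $\cC$ with a trap of cost greater than $\rho\cdot\OPT$. Consequently,
\[
\IPoS(\cC)=\PoA(\cC).
\]
\end{theorem}

The equality follows from the first statement, Lemma~\ref{le:trap} and \eqref{eq:upper}. Some assumption on $\cC$ is needed, since all states are stochastically stable if all players' costs are zero.

We first turn a bad equilibrium into one that an outside agent could enforce just by adding load to resources. We then build this agent out of a few players.

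\subsection{Steering with Extra Load}

Fix a game $G$ over $\cC$ with players $1,\dots,n$, a Nash equilibrium $x$, and a state $o$ such that $\cost(x)>\rho\,\cost(o)$. Split each player $i$ into a fixed player who uses $x_i\cap o_i$, and a player, still called $i$, with the two strategies $x_i\setminus o_i$ and $o_i\setminus x_i$. (Empty or repeated strategies are tolerated for now and removed later.) The loads in $x$ and $o$ are unchanged. So we may assume $x_i\cap o_i=\emptyset$. With $a_e=n_e(x)$, the equilibrium condition reads
\begin{equation}\label{eq:nash}
\sum_{e\in x_i}f_e(a_e)\le\sum_{e\in o_i}f_e(a_e+1).
\end{equation}

Let $m=2n+1$ and $T\ge3$. The \emph{block} $B$ is the following game. For each \emph{level} $t\in\{1,\dots,T\}$ and each $j\in\mathbb Z_m$ there is a copy $(t,j)$ of the resources and fixed players of $G$. For each $i\le n$ there is also a player $(t,j,i)$, whose \emph{home} strategy is $x_i$ in copy $(t,j)$. If $t<T$, she is \emph{movable} and has two further \emph{away} strategies:
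\[
o_i\text{ in copy }(t+1,j),\qquad o_i\text{ in copy }(t+1,j+i).
\]
We call these two copies her \emph{targets}. Since $m=2n+1$, the set $\{j,j+i\}$ determines $i$ and $j$. So \emph{no two players have the same pair of targets}. This is what lets us handle costs that are not monotone.

Let $x^B$ be the state with everybody at home. Let $o^B$ be the state in which all movable players use their first away strategy. In $x^B$ every copy has the loads of $x$, and in $o^B$ every copy with $1<t<T$ has the loads of $o$. Hence
\begin{equation}\label{eq:block}
\cost(x^B)=Tm\,\cost(x),\qquad \cost(o^B)=(T-2)m\,\cost(o)+c_0,
\end{equation}
where $c_0$ does not depend on $T$. Fix $T$ so large that $\cost(x^B)>\rho\,\cost(o^B)$.

Let $B$ have $n_B$ players and $r_B$ resources, and put $h=n_Br_B$. An \emph{extra load} consists of at most $h$ additional users, each placed on one resource of $B$.

\begin{lemma}\label{le:steer}
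Consider any state of $B$ and a movable player $p$ of level $t$.
\begin{enumerate}
\item[(i)] Under some extra load, the two away strategies cost $p$ the same.
\item[(ii)] Suppose that all players of lower levels are at home, and that no other player of level $t$ is away in a target of $p$. Then, under some extra load, home costs $p$ no more than either away strategy.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=(t,j,i)$. For (i), bring the number of users other than $p$ up to $n_B$ on every resource of her two away strategies. Both then cost $\sum_{e\in o_i}f_e(n_B+1)$.

For (ii), the only users other than $p$ of her home copy and of her targets are fixed players and players at home. So a resource $e$ of her home strategy has at most $a_e-1$ other users, and a resource $e$ of an away strategy has at most $a_e$. Bring these numbers up to exactly $a_e-1$ and $a_e$, and apply \eqref{eq:nash}.
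\end{proof}

\subsection{Adding Terms to the Potential}

Fix a type $(g,\gamma)\in\cC$ and $k\ge1$ with $\delta:=|g(k+1)-g(k)|>0$. An \emph{indicator} is a $0/1$ function of one player's strategy.

\begin{lemma}\label{le:link}
Let $Q$ be a sum of $M$ terms of the form $\pm X$ or $\pm XY$, where $X$ and $Y$ are indicators of different players. By adding fixed players and resources of type $(g,\gamma)$, one can add $\delta Q$ plus a constant to the potential of a game. The social cost of each state grows by $O(M)$, with a constant that depends only on $\gamma$ and $k$.
\end{lemma}

\begin{proof}
A term $\pm X$ is the case in which $Y\equiv1$ belongs to a new fixed player. Given $X$ and $Y$, add three resources with $k-1$ fixed players each. The owner of $X$ uses the first resource if $X=1$ and the second otherwise. The owner of $Y$ uses the first if $Y=1$ and the third otherwise. Their contribution to the potential is a constant plus $(g(k+1)-g(k))XY$. This realizes one of $\pm\delta XY$. The other follows from
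\[
-XY=(1-X)Y+X(1-Y)+(1-X)(1-Y)-1 .
\]
Each term thus needs at most nine resources, of load at most $k+1$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $N$ be large. Constants in $O(\cdot)$ do not depend on $N$. Take $N$ disjoint blocks, and replace each resource by a bundle of $N$ identical resources that are always used together. This multiplies all costs inside a block by $N$. Add the following players.
\begin{itemize}
\item There are $h$ \emph{ghosts}, each with strategy set $\{0,1\}^L$, where $L=\lceil\log_2(Nr_B+1)\rceil$. Each string stands for using one bundle or for using nothing. The zero string stands for nothing, and every bundle of every block has a string. Let $z\in\{0,1\}^{hL}$ be the concatenation of the ghosts' strategies.
\item There are two \emph{drivers}, with strategies $y,y'\in\{0,1\}^{hL}$.
\item There is one \emph{sensor}, who either is idle or watches one movable player.
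\end{itemize}
Drivers and sensor use no resources of the blocks. Give every strategy of every player a private resource of type $(g,\gamma)$. This makes strategies distinct and nonempty, changes no cost difference, and adds $O(N)$ to the social cost.

Let $\chi_p$ indicate that the movable player $p$ is at home, $\sigma_p$ that the sensor watches $p$, and $\iota$ that the sensor is idle. Let $F$ be the maximum of $|f_e(r)|$ over the resources $e$ of $G$ and $1\le r\le n_B+h$. Choose an integer $K=O(N)$ with $K\delta>2NF$. Apply Lemma~\ref{le:link} to
\[
Q=\sum_p\chi_p(\sigma_p-2)+\sum_{b=1}^{hL}\Big(\iota\,(y_b+y'_b)+2K\,y_by'_b+K\,z_b\,(3-2y_b-2y'_b)\Big).
\]
Counted with multiplicity, $Q$ has $O(N+KL)=O(N\log N)$ terms. This completes the game.

Let $x^*$ be the state in which every block is in $x^B$, the sensor is idle, and $y=y'=z=0$. Define $o^*$ in the same way with $o^B$. Then
\[
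\cost(x^*)=N^2\cost(x^B)+O(N\log N),\qquad \cost(o^*)=N^2\cost(o^B)+O(N\log N).
\]
So $\cost(x^*)>\rho\cdot\OPT$ for large $N$. It remains to show that $x^*$ is a trap.

\begin{claim}\label{cl:ghost}
In every state, the unique best response of a ghost is to set $z_b=y_by'_b$ for each of her bits $b$.
\end{claim}
\begin{proof}[Proof of Claim]
The coefficient of $z_b$ in $Q$ is $-K$ if $y_b=y'_b=1$, and at least $K$ otherwise. So any other string costs her at least $K\delta$ more through $Q$. It saves her at most $2NF$ inside the blocks.
\end{proof}

\begin{claim}\label{cl:drive}
Best responses of ghosts and drivers alone lead from any state to $y=y'=z=0$. If the sensor is not idle, they also lead to any prescribed value of $z$.
\end{claim}
\begin{proof}[Proof of Claim]
The function $Q$ is affine in $y$, and the coefficient of $y_b$ is
\begin{equation}\label{eq:coef}
\iota+2K(y'_b-z_b).
\end{equation}
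The same holds with $y$ and $y'$ exchanged. Let the ghosts respond one by one. Now $z_b\le y'_b$ for all $b$, so $y=0$ is a best response of the first driver, and she plays it. The ghosts respond again, which gives $z=0$. The coefficient of each $y'_b$ is now $\iota\ge0$, so the second driver can move to $y'=0$.

If $\iota=0$, all coefficients \eqref{eq:coef} vanish in the resulting state, for both drivers. Every strategy is then a best response for them, and they can move \emph{simultaneously} to the same arbitrary string $\zeta$. The ghosts respond with $z=\zeta$.
\end{proof}

Two more facts can be read off $Q$. First, a movable player gets a discount of $\delta$ or $2\delta$ for being at home, and $Q$ does not distinguish her away strategies. Second, when $y=y'=0$, watching $p$ costs the sensor $\delta\chi_p$ more than being idle.

The state $x^*$ is therefore a strict equilibrium. For movable players this follows from \eqref{eq:nash} and the discount, and for ghosts from Claim~\ref{cl:ghost}. For the drivers all coefficients \eqref{eq:coef} equal $1$, and for the sensor all $\chi_p$ equal $1$.

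Now start from any state and move to $y=y'=z=0$. If some movable player is away, watching her is a best response of the sensor. The sensor plays it and does not revise again until the end. By Claim~\ref{cl:drive} we can now impose any extra load on any block, as often as we like.

As long as some block has an away player, let $p$ be one of lowest level $t$ in that block. Suppose that another player $p'$ of level $t$ is away in a target of $p$. Impose the extra load of Lemma~\ref{le:steer}(i) for $p'$. Then home or her other away strategy is a best response for $p'$, and she plays it. Her other target is not a target of $p$, because their pairs of targets differ. After doing this for every such $p'$, impose the extra load of Lemma~\ref{le:steer}(ii) and let $p$ go home.

No player leaves home in this process, so eventually all are at home. Finally we return to $y=y'=z=0$ and let the sensor become idle. We have reached $x^*$.
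\end{proof}

The two drivers are the only players who ever need to move together. So $x^*$ is selected even if the schedule is sequential apart from occasional collisions of this one pair.

A \emph{local toll mechanism} assigns to each latency function $\ell$ a toll function, which is added to the cost $f$ of every resource with latency $\ell$.

\begin{corollary}
Consider any set of positive latency functions that contains an unbounded one. Under every local mechanism with nonnegative tolls, $\IPoS=\PoA$. In particular, the same such mechanisms are optimal for both measures.
\end{corollary}
\begin{proof}
An unbounded latency plus a nonnegative toll is not constant, so Theorem~\ref{th:general} applies.
\end{proof}

We say that $\cC$ is \emph{closed under scaling} if $(f,\gamma)\in\cC$ implies $(\lambda f,\lambda\gamma)\in\cC$ for all $\lambda>0$. A game is \emph{tie-free} if no player is ever indifferent between two of her strategies.

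\begin{corollary}
Let $\cC$ be closed under scaling, with positive cost functions that are not all constant. Over the tie-free games over $\cC$, the \IPoA\ and \PoS\ both equal $\PoA(\cC)$.
\end{corollary}
\begin{proof}
In the game of Theorem~\ref{th:general}, scale each resource by its own factor close to $1$. A tie is a nontrivial linear equation in these factors, so generic factors leave no ties. Lemma~\ref{le:trap} gives the lower bound. Conversely, in a tie-free congestion game every Nash equilibrium is absorbing under best responses, and every state leads to one. So only Nash equilibria are stochastically stable (compare~\cite{CDGT14}).
\end{proof}

\section{Singleton Congestion Games}

The construction above uses large and artificial strategies. We now show that, for increasing costs, it is enough that each player picks one resource from her own list. Such games model unit jobs on machines. They are also routing games in directed networks, if connecting arcs of cost zero are allowed.

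\begin{theorem}\label{th:singleton}
Let $\cC$ be closed under scaling, and let all its cost functions $f$ be positive and strictly increasing. For every $\rho<\PoA(\cC)$ there is a singleton game over $\cC$ with a trap of cost greater than $\rho\cdot\OPT$. Hence the \IPoS\ of singleton games over $\cC$ equals the \PoA\ of all congestion games over $\cC$.
\end{theorem}

We start from a numerical description of a bad equilibrium. The proof is in Appendix~\ref{app:chain}.

\begin{lemma}\label{le:chain}
Let $\cC$ be as in Theorem~\ref{th:singleton} and $0<\rho<\PoA(\cC)$. There are $\eta>0$ and $T\ge2$, and for $j=1,\dots,T$ types $(f_j,\gamma_j)\in\cC$, weights $\lambda_j>0$ and integers $a_j,b_j$, with the following properties. We have $b_1=a_T=0$, all other $a_j$ and $b_j$ are positive, and
\begin{align}
(1+\eta)\,\lambda_ja_jf_j(a_j)&=\lambda_{j+1}b_{j+1}f_{j+1}(a_{j+1}+1)&&\text{for }j<T,\label{eq:flow}\\
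f_j(a_j+2)&\ge(1+\eta)f_j(a_j+1)&&\text{for }j\le T,\label{eq:slope}\\
\textstyle\sum_j\lambda_j\gamma_j(a_j)&>\textstyle\rho\sum_j\lambda_j\gamma_j(b_j).\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:singleton}]
We may assume $\rho>0$. Choose positive integers $N_j$ with $N_ja_j=N_{j+1}b_{j+1}$ for $j<T$, and let $M$ be a large integer. \emph{Layer} $j$ consists of $MN_j$ resources of type $(f_j,\gamma_j)$ scaled by $\lambda_j/N_j$. Write $F_j=(\lambda_j/N_j)f_j$ for their cost function.

Each resource of layer $j$ is the \emph{home} of $a_j$ players, called \emph{jobs}. Each of them can also go \emph{away} to one designated resource of layer $j+1$. Every resource of layer $j+1$ is designated for $b_{j+1}$ jobs. For $j<T$ put $c_j=F_j(a_j)$. By \eqref{eq:flow},
\begin{equation}\label{eq:step}
F_{j+1}(a_{j+1}+1)=(1+\eta)c_j .
\end{equation}

For each $j\le T-2$ we add \emph{gadget} $j$. It has a resource called the \emph{hub}, with cost function $F_{j+1}/(1+\eta)$ and $a_{j+1}-1$ fixed players. Let $\varphi(k)$ be the cost of the hub when it has $k$ further users. By \eqref{eq:step} and \eqref{eq:slope},
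\[
\varphi(1)<c_{j+1},\qquad \varphi(1)<\varphi(2)=c_j,\qquad \varphi(3)\ge(1+\eta)c_j .
\]
The gadget has four more players:
\begin{itemize}
\item a \emph{pusher}, who can use the hub or any resource of layer $j+1$;
\item a \emph{sensor}, who can use the hub, any resource of layer $j$, or a private resource of cost $(1+\eta)c_j$;
\item two \emph{drivers}, each of whom can use the hub or a private resource of cost $c_j$.
\end{itemize}

Let $x$ be the state with all jobs at home, all pushers and sensors on their hubs, and all drivers on their private resources. In $x$, the jobs of layer $j$ and the four players of gadget $j$ pay $c_j$, and every deviation costs more. So $x$ is a strict equilibrium. Its cost is $M\sum_j\lambda_j\gamma_j(a_j)+O(1)$ as $M\to\infty$. Sending all jobs away gives cost $M\sum_j\lambda_j\gamma_j(b_j)+O(1)$. By \eqref{eq:gain}, $\cost(x)>\rho\cdot\OPT$ for large $M$.

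\begin{claim}\label{cl:fire}
In any state, best responses of the drivers of a gadget can take both off the hub (\emph{clearing}). If exactly one of pusher and sensor is on the hub, best responses of the drivers can put both on it (\emph{firing}).
\end{claim}
\begin{proof}[Proof of Claim]
If the hub has at least two non-fixed users, the drivers among them pay at least $c_j$ and can leave together. If a driver is its only non-fixed user, the other driver can join at cost $\varphi(2)=c_j$, and then both leave. To fire, first clear. Each driver now evaluates the hub at $\varphi(2)=c_j$, so both can enter simultaneously.
\end{proof}

The \emph{rank} of a state is the triple
\[
(\text{number of jobs away},\ \text{number of pushers off their hub},\ \text{number of sensors off their hub}),
\]
ordered lexicographically. From rank $(0,0,0)$ we reach $x$ by clearing all gadgets. So the next claim completes the proof.

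\begin{claim}
From any state of nonzero rank, best responses of one or two players at a time lead to a state of smaller rank.
\end{claim}
\begin{proof}[Proof of Claim]
A resource of layer $j$ is \emph{short} if its load is less than $a_j$. An index $j$ is \emph{active} if layer $j$ has a short resource, or if gadget $j$ exists and its pusher is off the hub. The index $T$ is never active.

Suppose first that no index is active. If all sensors were on their hubs, the layers would hold only jobs. As nothing is short, all jobs of layer $1$ would be at home, hence all jobs of layer $2$, and so on, and the rank would be zero. So the sensor of some gadget $j$ is off the hub. Clear this gadget. The hub now offers her $\varphi(2)=c_j$. All her other options cost at least $c_j$, since nothing is short. She returns, and the rank drops.

Otherwise let $j$ be the largest active index. Then layer $j+1$ has no short resource. Below, hub, pusher and sensor are those of gadget $j$.

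\emph{Case 1: gadget $j$ exists and its pusher is off the hub.} If the sensor is on the hub, fire. She then pays $\varphi(3)$, at least the cost of her private resource. So she has a best response off the hub, and she plays it. Whether or not this was needed, now clear. The hub offers the pusher $\varphi(1)<c_{j+1}$, while every resource of layer $j+1$ costs her at least $c_{j+1}$. She returns. No job has moved, so the rank drops.

\emph{Case 2: otherwise.} Layer $j$ has a short resource $e$. Some job $p$ with home $e$ is away, on a resource $e'$ of layer $j+1$. While $e$ is short, going home costs $p$ at most $c_j$. If the load of $e'$ exceeds $a_{j+1}$, then $p$ goes home by \eqref{eq:step}, and the rank drops. This always applies when $j=T-1$. So assume that $j\le T-2$, that $e'$ has load exactly $a_{j+1}$, and that the pusher is on the hub. Proceed as follows.
\begin{enumerate}
\item Clear. If the sensor is on the hub, she pays $c_j$, and $e$ offers her at most $c_j$. So a cheapest resource of layer $j$ is a best response, and she moves there.
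\item Fire. The pusher now pays at least $(1+\eta)c_j$. By \eqref{eq:step}, $e'$ offers her exactly $(1+\eta)c_j$, and no resource of layer $j+1$ offers less. She moves to $e'$.
\item If $e$ is no longer short, then the sensor chose $e$ in step~1 and brought its load to exactly $a_j$. So her cheapest option off the hub costs $c_j$. Clear, and let her return to the hub at cost $\varphi(1)<c_j$.
\end{enumerate}
Now $e$ is short and $e'$ has load $a_{j+1}+1$. So $p$ goes home. No other job has moved, and the rank drops.
\end{proof}
Thus $x$ is a trap. The last statement of the theorem follows from Lemma~\ref{le:trap} and \eqref{eq:upper}.
\end{proof}

\section{Network Design Games on Rings}

Theorem~\ref{th:general} leaves open that a restricted \emph{network} gives a better guarantee. We show that rings do. Consider an undirected cycle with positive edge costs $c_e$ and a terminal $t$. Each player sits at a node other than $t$ and chooses one of her two routes to $t$. A node may host any number of players. The users of an edge split its cost equally, and the social cost is the total cost of the edges in use. The \PoA\ is $n$, as shown by $n$ players at one node whose two routes cost $1$ and $n$.

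\begin{theorem}\label{th:ring}
For network design games on rings with a common terminal,
\[
\IPoA=\IPoS=2 .
\]
The same values hold for every revision process with $q(\{i\})>0$ for all $i$.
\end{theorem}

Both bounds use the following lemma. Let $I$ be a set of players with two strategies each, a \emph{default} and an \emph{alternative}. Let $X(s)\subseteq I$ be the set of those who play the alternative in $s$. For $Y:2^I\to\mathbb R$ write $D_i(R)=Y(R\cup\{i\})-Y(R\setminus\{i\})$.

\begin{lemma}\label{le:compare}
Suppose that $Y$ has its unique minimum at $\emptyset$, and that each $D_i(R)$ is nonincreasing in $R$. Suppose also that, in every state $s$, the cost of the alternative minus the cost of the default is at least $D_i(X(s))$ for every $i\in I$. Then $X(s)=\emptyset$ in every stochastically stable state $s$.
\end{lemma}

\begin{proof}
Let $p_i(R)=1/(1+e^{\beta D_i(R)})$. Define a Markov chain on the sets $R\subseteq I$ as follows. Draw $J$ from $q$, and mark each $i\in J\cap I$ independently with probability $p_i(R)$. Add the marked players to $R$. If $J=\{i\}$ and $i$ is not marked, remove $i$ from $R$. There are no other removals. This chain is ergodic. Let $\nu^\beta$ be its stationary distribution.

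If $X(s)\subseteq R$, a revising player $i\in I$ picks the alternative with probability at most $p_i(X(s))\le p_i(R)$. So we can run both chains with the same $J$, in such a way that everyone who picks the alternative is marked. This preserves $X(s)\subseteq R$. Therefore $\mu^\beta(X(s)=\emptyset)\ge\nu^\beta(\emptyset)$, and it suffices to show that $\nu^\beta(\emptyset)\to1$.

Write $u^+=\max(u,0)$. An \emph{elementary step} $R\to R'$ adds or removes one player, and has \emph{weight} $(Y(R')-Y(R))^+$. A step of weight $r$ has probability at least $\frac12\min_iq(\{i\})\,e^{-\beta r}$. A removal of weight $r$ has probability at most $e^{-\beta r}$. Adding a set $A$ disjoint from $R$ has probability at most
\[
\prod_{i\in A}p_i(R)\le\exp\Big(-\beta\sum_{i\in A}D_i(R)^+\Big).
\]
As the $D_i$ are nonincreasing, this sum is at least the total weight of adding the members of $A$ one by one. Hence every transition has probability at most $e^{-\beta r}$, where $r$ is the weight of some elementary path with the same endpoints.

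By the Markov chain tree theorem~\cite[Ch.~6]{FW84}, $\nu^\beta(R)$ is proportional to the sum, over all spanning trees directed towards $R$, of the product of their transition probabilities. Let $w(R)$ be the least weight of such a tree made of elementary steps. Replacing each transition of an arbitrary tree by its elementary path gives a graph in which every set leads to $R$. This graph contains an elementary tree, so its weight is at least $w(R)$. The sum is therefore $\Theta(e^{-\beta w(R)})$ as $\beta\to\infty$.

Finally let $R\ne\emptyset$. In a lightest elementary tree for $R$, reverse the path from $\emptyset$ to $R$. This gives a tree for $\emptyset$. Since $u^+-(-u)^+=u$, the weight falls by $Y(R)-Y(\emptyset)>0$. So $w(\emptyset)<w(R)$, and $\nu^\beta(\emptyset)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ring}]
Let $H(k)=1+1/2+\dots+1/k$, with $H(0)=0$. By merging edges we may assume that every node other than $t$ hosts a player. Then every state uses all edges except at most one.

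\emph{Upper bound.} Let $e^*$ be a most expensive edge, of cost $c$. The state $o$ in which everybody avoids $e^*$ is optimal, and $\OPT=\sum_{e\ne e^*}c_e$. If $c\le\OPT$, every state costs at most $2\,\OPT$. So assume $c>\OPT$. We show that only $o$ is stochastically stable.

Let $I$ consist of all players, with their routes in $o$ as defaults. Let $U_e$ be the set of users of $e$ in $o$, and put
\[
Y(R)=c\,H(|R|)+\sum_{e\ne e^*}c_e\,H(|U_e\setminus R|).
\]
For $i\notin R$ we have
\[
D_i(R)=\frac{c}{|R|+1}-\sum_{e:\ i\in U_e}\frac{c_e}{|U_e\setminus R|},
\]
which is nonincreasing in $R$. Let $R=X(s)\setminus\{i\}$. The first term is what $i$ would pay for $e^*$ alone on her alternative route. The sum is at least what she would pay on her default route, because all players of $U_e\setminus R$ would use $e$. So the cost condition of Lemma~\ref{le:compare} holds. Since $H(u)-H(u-r)\le H(r)$ for $0\le r\le u$,
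\[
Y(R)-Y(\emptyset)\ge(c-\OPT)\,H(|R|)>0\qquad\text{for }R\ne\emptyset .
\]
The lemma now gives the upper bound.

\emph{Lower bound.} Fix $\varepsilon\in(0,1)$ and an integer $M\ge2$. Place a set $I$ of $K$ players at a node $v$. Join $v$ to $t$ by a direct edge of cost $1-\varepsilon$, which is their default. Join it also by a path of $M$ edges of cost $1/M$, with one player at each inner node. Then $\OPT\le1$.

If $r$ other members of $I$ take the path, a member of $I$ would pay at least $1/(r+M)$ on the path and at most $(1-\varepsilon)/(K-r)$ on the direct edge. So put
\[
Y(R)=\sum_{r=0}^{|R|-1}\Big(\frac1{r+M}-\frac{1-\varepsilon}{K-r}\Big).
\]
The summands decrease in $r$, so $Y$ is concave in $|R|$. We have $Y(\emptyset)=0$ and $Y(I)\ge\varepsilon H(K)-H(M-1)$, which is positive for large $K$. By concavity, $Y(R)>0$ for all $R\ne\emptyset$. By Lemma~\ref{le:compare}, every stochastically stable state uses the direct edge, and so costs at least $2-\varepsilon-1/M$. Let $\varepsilon\to0$ and $M\to\infty$.
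\end{proof}

\section{Conclusion and Open Questions}

In classes of congestion games defined by their cost functions, the worst-case benefit of logit noise is due entirely to the players' taking turns. Nonnegative local tolls do not change this for polynomial latencies. A designer who cannot rule out simultaneous moves should therefore optimize the classical \PoA. Rings show that better guarantees are possible when the strategy sets have enough structure.

Our results concern the long run, and we give no bound on the time needed to reach the trap. Our lower-bound games are asymmetric, and their size grows as the ratio approaches the \PoA. The exact values for a fixed number of players, and for symmetric routing games, are not determined here. It would also be interesting to know which networks behave like rings, and in particular what happens in undirected broadcast games with a player at every node~\cite{KM13}.

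\appendix
\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{le:trap}}\label{app:trap}

As $\beta\to\infty$, the transition matrix converges to that of a chain in which revising players choose only best responses, each with positive probability. In this chain $x$ is absorbing and can be reached from every state. So the point mass at $x$ is its only stationary distribution. Every limit point of $\mu^\beta$ is stationary for the limit chain, and hence $\mu^\beta(x)\to1$.

Under logit choice, Theorem~\ref{th:AN} now says that $x$ is the unique minimizer of $W$. Each $W(s)$ is a continuous function of the players' costs. So $x$ remains the unique minimizer after a small perturbation. \qed

\subsection{Proof of Lemma~\ref{le:chain}}\label{app:chain}

A \emph{pattern} is a tuple $\tau=(f,\gamma,a,b)$, where $(f,\gamma)\in\cC$ and $a,b\ge0$ are integers, not both zero. For $\eta>0$ define
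\[
\fout(\tau)=af(a),\qquad \fin(\tau)=\frac{bf(a+1)}{1+\eta},\qquad \Delta=\fout-\fin,\qquad \pi(\tau)=\gamma(a)-\rho\gamma(b),
\]
with $\fout(\tau)=0$ if $a=0$. Condition \eqref{eq:flow} says that $\lambda_j\fout(\tau_j)=\lambda_{j+1}\fin(\tau_{j+1})$, and \eqref{eq:gain} says that $\sum_j\lambda_j\pi(\tau_j)>0$.

Take a game over $\cC$ with an equilibrium $x$ and a state $o$ such that $\cost(x)>\rho\,\cost(o)$. Each resource used in $x$ or $o$ gives a pattern $\tau_e=(f_e,\gamma_e,a_e,b_e)$ with $a_e=n_e(x)$ and $b_e=n_e(o)$. Then $\sum_e\pi(\tau_e)$ is positive and does not depend on $\eta$. Summing the players' equilibrium conditions and using monotonicity gives $\sum_e\fout(\tau_e)\le\sum_eb_ef_e(a_e+1)$. Hence
\begin{equation}\label{eq:small}
\sum_e\Delta(\tau_e)\le\eta\sum_eb_ef_e(a_e+1).
\end{equation}
Let $\mathcal P$ consist of these patterns together with $(f,\gamma,1,0)$ and $(f,\gamma,0,1)$, for one fixed type $(f,\gamma)$. For all sufficiently small $\eta>0$, every pattern in $\mathcal P$ satisfies \eqref{eq:slope} and has $\Delta\ne0$.

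Let $\tau^+$ maximize $\pi/\Delta$ among the patterns in $\mathcal P$ with $\Delta>0$, and let $r$ be the maximum. The pattern $(f,\gamma,1,0)$ shows that $r>0$. Suppose that $\pi\le r\Delta$ on all of $\mathcal P$. The pattern $(f,\gamma,0,1)$ then gives $r\le\rho(1+\eta)\gamma(1)/f(1)$, and \eqref{eq:small} gives $\sum_e\pi(\tau_e)\le O(\eta)$. This is false for small $\eta$. Fix such an $\eta$. Then some $\tau^-\in\mathcal P$ has $\pi(\tau^-)>r\Delta(\tau^-)$. By the choice of $r$ we have $\Delta(\tau^-)<0$, and so
\begin{equation}\label{eq:two}
\frac{\pi(\tau^+)}{\Delta(\tau^+)}+\frac{\pi(\tau^-)}{|\Delta(\tau^-)|}>0 .
\end{equation}

Put $\theta_+=\fin(\tau^+)/\fout(\tau^+)$ and $\theta_-=\fout(\tau^-)/\fin(\tau^-)$. Both lie in $[0,1)$. List $L$ copies of $\tau^+$ followed by $L$ copies of $\tau^-$, with weights
\[
\frac{\theta_+^{L-1}}{\fout(\tau^+)},\ \dots,\ \frac{\theta_+}{\fout(\tau^+)},\ \frac1{\fout(\tau^+)},\qquad
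\frac1{\fin(\tau^-)},\ \frac{\theta_-}{\fin(\tau^-)},\ \dots,\ \frac{\theta_-^{L-1}}{\fin(\tau^-)} .
\]
If $\theta_+=0$, keep only the last copy of $\tau^+$, which has $b=0$. Otherwise put $(f,\gamma,1,0)$ in front, with weight $\theta_+^L/f(1)$. If $\theta_-=0$, keep only the first copy of $\tau^-$, which has $a=0$. Otherwise append $(f,\gamma,0,1)$, with weight $(1+\eta)\theta_-^L/f(1)$.

The resulting list satisfies \eqref{eq:flow}, \eqref{eq:slope} and the conditions on $a_j$ and $b_j$. As $L\to\infty$, the weights of the added end patterns tend to $0$, and $\sum_j\lambda_j\pi(\tau_j)$ tends to the left-hand side of \eqref{eq:two}. So \eqref{eq:gain} holds for large $L$. \qed

\end{document}
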